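# Exact avalanche and spike pattern statistics at weak noise for two classes of recurrent networks with inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical avalanches arise from the interplay of excitation and inhibition, but the exact theory of avalanches in non-leaky integrate-and-fire networks of arbitrary topology requires non-negative weights and instantaneous synapses. Here we solve two classes of such networks with weights of both signs, in the limit of weak input noise.

The first class consists of pulse-coupled networks, with every unit driven, whose weight matrix $W$ becomes non-negative with row sums below one when a multiple of the drive vector is added to each column. If these multiples are non-negative, the network is an excitatory network running on a different clock. Its stationary state is uniform on a fundamental domain of a torus, and its avalanches cluster into bursts with explicit assembly and timing distributions. With sequential updating the multiples may have either sign, and we obtain the stationary state whenever $\det(\mathrm{Id}-W)>0$. The row-sum condition is sharp for inhibitory rings of even length.

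The second class has equal firing rates, a hard reset, and continuous synaptic currents of any finite duration and delay, with peak inhibition below half the drive. Here the joint density of all spike phases is a single determinant. For fast excitation this gives a closed assembly distribution with inhibition.

## I. INTRODUCTION

Spontaneous cortical activity is organized in avalanches, brief cascades of spikes that recruit changing assemblies of neurons [1]. Their statistics depend on the balance between excitation and inhibition [2]. A theory that predicts which assemblies a network produces, and in which order, must therefore handle weights of both signs.

For non-negative weights such a theory exists. Schünemann, Ernst and Kesseböhmer [3] extended the model of Eurich, Herrmann and Ernst (EHE) [4] to arbitrary excitatory topologies. They conjugated its dynamics to a translation on a torus and expressed assembly probabilities by determinants. They named inhibition as the main obstacle to further progress, and left open overlapping avalanches, hard reset and temporal statistics. The obstacle is structural. As for abelian sandpiles [5,6], their analysis needs the order of spikes to be irrelevant, and one negative weight can destroy this property.

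Work on related models supplies parts of the picture. Ergodicity and transience have been studied for purely inhibitory networks [7]. Invariant tiles are known for certain piecewise translations [8]. Non-leaky excitatory networks with equal rates are known to have periodic attractors, also with delays [9], and the equations for phase-locked states are classical [10]. To our knowledge, none of this work gives avalanche or spike time distributions for signed networks of general topology.

Here we derive such distributions, at weak noise, in two regimes. For pulse coupling we show that a rank-one change of the weights along the drive vector amounts to a change of time. This solves the networks that such a change turns into subcritical excitatory ones, for unequal rates as well as equal ones. For synaptic currents, equal rates and bounded inhibition, we show that spike phases are smooth coordinates on the torus, so their density is a Jacobian. The first regime admits strong, fast, unspecific inhibition. The second admits sparse, structured inhibition and needs no separation of time scales.

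Section II defines the models. Sections III and IV present the two solutions, and Section V applies them to examples. Formal statements and proofs are collected in the Appendix.

## II. MODEL AND DYNAMICS

There are $N$ units with potentials $u_i$ and threshold 1. Potentials have no lower bound. A state is *stable* if $u_i<1$ for all $i$. The real number $w_{ij}$ is the total input that unit $i$ receives from one spike of unit $j$. We write $W=W^+-W^-$ for the positive and negative parts, $A=\mathrm{Id}-W$, $\mathbf 1$ for the vector of ones, and $\delta(I)$ for the indicator vector of a set $I$. Vector inequalities hold componentwise.

**Pulse coupling.** As long as the state is unstable, a *generation* $G$ of units with $u_i\ge1$ fires:
$$u\mapsto u-A\,\delta(G). \tag{1}$$
The resulting sequence of generations is an *avalanche*, and it takes no time. Fix a probability vector $p$ with positive entries. We consider two update rules.

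- Under the *parallel rule* of [3], $G$ contains all units at or above threshold.
- Under the *sequential rule*, $G$ is the single unit maximizing $(u_i-1)/p_i$, with ties broken by index. Firing one unit at a time is common in balanced spike-coding networks [11].

For $W\geq0$ both rules give the same assemblies.

With the *random drive* of [3], each step adds $u_0$ to a unit drawn independently from $p$. We count a step as time $u_0$. The weak-noise limit $u_0\to0$ corresponds to the *constant drive* $\dot u=p$.

**Synaptic currents.** Let $\kappa_{ij}$ be continuous probability densities supported in $[0,L]$, and let $t_j^l$ be the spike times of unit $j$. The potentials obey
$$\dot u_i=q_i+\varepsilon\zeta_i(t)+\sum_{j,l}w_{ij}\,\kappa_{ij}(t-t_j^l),\qquad q=A\mathbf 1, \tag{2}$$
and are reset to 0 on reaching 1. This choice of $q$ makes all firing rates equal to one. The noise $\zeta_i$ is constant on unit time intervals, with independent values uniform on $[-1,1]$. The initial data are potentials in $[0,1)$ and finitely many earlier spikes.

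## III. ANALYSIS OF PULSE-COUPLED NETWORKS

### A. Inhibition as a change of time

Our standing assumption is that there is a vector $\beta\in\mathbb R^N$ with
$$\tilde W:=W+p\beta^{T}\ \ge 0,\qquad \tilde W\mathbf 1<\mathbf 1 . \tag{3}$$
We call $\tilde W$ the *companion network* and put $\tilde A=\mathrm{Id}-\tilde W$. We treat two cases.

- **Case P:** the parallel rule, with $\beta\ge0$.
- **Case S:** the sequential rule, with $\beta$ arbitrary and $\det A>0$.

For $\beta=0$, Eq. (3) is the assumption of [3] at small $u_0$. For uniform $p$, case P requires $\sum_j(w_{ij}+b_j)<1$, where $b_j=\max_i w_{ij}^-$. Inhibition that reaches all units equally may therefore be arbitrarily strong. In case S, Eq. (3) only requires $\sum_j(w_{ij}-\min_l w_{lj})<1$, so unspecific excitation may be arbitrarily strong as well.

The mechanism is easiest to see in case P. Let each spike of unit $j$ add $\beta_j$ to a *debt* $d$, which is paid off at unit rate. A *burst* starts with an avalanche at zero debt and lasts until the debt is zero and the state is stable again. Bursts can thus be read off from the spike train. The vector $u+pd$ stands still while debt is being paid, and it jumps exactly as a state of the companion network does. Hence **each burst is one avalanche of the excitatory companion network, spread out in time** (Lemma B.1).

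In cases P and S this leads to the following results.

- Under constant drive, every trajectory enters an explicitly constructed fundamental domain $D$ of the lattice $A\mathbb Z^N$ in finite time. On $D$ the dynamics is the linear flow on the torus $\mathbb R^N/A\mathbb Z^N$ (Theorem B.2).
- Under random drive, the stationary distributions converge to the uniform distribution on $D$ as $u_0\to0$. The avalanche rates converge as well (Theorem D.2). No genericity assumption on $W$ or $p$ is needed.

### B. Exact distributions of bursts and avalanches

We now restrict to case P. For $k\in I$ define
$$\mathcal L_k(I)=\det\big(\operatorname{diag}(\tilde W\delta(I))-\tilde W\big)_{I\setminus\{k\}},\qquad 
\mathcal V(I)=\det\big(\operatorname{diag}(\mathbf 1-\tilde W\delta(I))-\tilde W\big)_{I^c}.$$
Subscripts denote principal submatrices, and empty determinants equal one. Bursts that start at $k$ and have assembly $I$ last for the time $\beta\cdot\delta(I)$. They occur at the stationary rate
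$$\frac{p_k\,\mathcal L_k(I)\,\mathcal V(I)}{\det A}. \tag{4}$$

The inner structure of a burst is also explicit. A *pattern* is an ordered partition $G_1,G_2,\dots$ of $I$, cut into $m$ consecutive avalanches, each of which begins with a singleton, its *starter*. The avalanches occur at times $0=s_1<\dots<s_m$. For $l\ge2$ we require that $s_l$ be less than the sum of $\beta_j$ over the units in earlier avalanches.

Let $t_g$ be the time of the avalanche containing $G_g$. The input that unit $i$ has accumulated when generation $g$ is decided is
$$y_i^g=p_it_g+\sum_{f<g}(W\delta(G_f))_i .$$
For $i\in G_g$ put
$$\rho_i=\begin{cases}p_i & g=1,\\ p_i\,\mathbb 1\{y_i^g>\max_{f<g}y_i^f\} & i\text{ is a later starter},\\ \big(y_i^g-\max_{f<g}y_i^f\big)^+ & \text{otherwise.}\end{cases}$$
The pattern occurs at the rate (Theorem C.1)
$$\frac{\mathcal V(I)}{\det A}\prod_{i\in I}\rho_i\ \,ds_2\cdots ds_m . \tag{5}$$
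Only input that exceeds a unit's previous maximum counts. The rate $\mathcal R(a)$ of a single avalanche $a$ is the finite sum of the integrals of Eq. (5) over the patterns containing $a$.

Equation (5) also applies to excitatory networks, with any $\beta\ge0$ allowed by Eq. (3). There it gives joint distributions of successive avalanches and the waiting times between them.

## IV. ANALYSIS OF NETWORKS WITH SYNAPTIC CURRENTS

### A. The joint distribution of spike times

Let $\bar\kappa_{ij}(s)=\sum_{l\in\mathbb Z}\kappa_{ij}(s+l)$, and let $c_i^\pm=\sum_jw_{ij}^\pm\max\bar\kappa_{ij}$ be the peak currents. We assume
$$\mu:=\min_i\,(q_i-2c_i^-)>0. \tag{6}$$
This places no restriction on the topology or on the excitatory time courses. For $W\geq 0$ it says only that the row sums are below one.

For phases $\vartheta\in\mathbb R^N$ define the matrix $J(\vartheta)$ by
$$J_{ij}=-w_{ij}\bar\kappa_{ij}(\vartheta_i-\vartheta_j)\quad(j\ne i),\qquad J_{ii}=q_i-\sum_{j\ne i}J_{ij}.$$
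After a transient, each unit fires once per cycle, within $O(\varepsilon)$ of a slowly drifting phase $\vartheta_i$. The limiting joint density of the phases on $[0,1)^N$ is (Theorem E.1)
$$\frac{\det J(\vartheta)}{\det A}. \tag{7}$$
The error constant depends only on $L$, $q$ and $c^\pm$, not otherwise on the size of the network.

### B. Spanning forests and assemblies

In a *rooted forest* $F$, each unit either is a root or has one parent, and there are no cycles. Its weight $\mathrm w(F)$ is the product of $q_i$ over roots $i$ and of $w_{ij}$ over units $i$ with parent $j$. Let $\nu_F$ be the distribution in which root phases are independent and uniform, and each other unit lags its parent by an independent time with density $\kappa_{ij}$. Then Eq. (7) is the density of the signed mixture
$$\sum_F\frac{\mathrm w(F)}{\det A}\,\nu_F . \tag{8}$$
The forest weights do not depend on delays or synaptic shapes. For $W\ge0$, the tree of a given root has exactly the assembly distribution of [3], even though cascades now overlap in time.

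Now let the excitatory kernels be supported in $[0,\tau]$, with the inhibitory kernels fixed. Say that $k$ *starts the assembly* $I\ni k$ if the other units of $I$ fire within time $N\tau$ after $k$, and no unit outside $I$ fires within $N\tau$ of $k$. As $\tau\to0$, the probability of this event under Eq. (7) tends to (Corollary E.2)
$$\frac{\det\big(\operatorname{diag}(W^+\delta(I))-W^+\big)_{I\setminus\{k\}}}{\det A}\;
\det\begin{pmatrix}q_k&(w^-_{kj})_{j\notin I}\\ (q_i)_{i\notin I}&\big(\operatorname{diag}(\mathbf 1-W^+\delta(I))-W\big)_{I^c}\end{pmatrix}. \tag{9}$$
The result does not depend on the inhibitory time courses, as long as they satisfy Eq. (6).

## V. APPLICATION TO SIMPLE NETWORKS

### A. A three-unit motif

Let $w_{21}=w$ and $w_{23}=-b$ be the only nonzero weights, with $0<b<w<1$ and $b\max(p_1,p_3)<p_2$. Case P holds with $\beta=(0,0,b/p_2)$. The avalanche $(\{1\},\{2\})$ either forms a burst of its own or follows a spike of unit 3. Equation (5) gives the rate
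$$p_1w(1-p_3\beta_3)+p_3p_1\int_0^{\beta_3}(w-b+p_2s)\,ds=p_1\Big(w-\frac{p_3b^2}{2p_2}\Big).$$
The probability that unit 1 recruits unit 2 thus depends on the drive. In excitatory networks it does not [3].

### B. Homogeneous networks of excitatory and inhibitory units

Let $w_{ij}=\omega_j/N$ with uniform drive, and let $\alpha$ be the mean of the $\omega_j$. With $\beta=-\omega$ the companion network is uncoupled and $\det A=1-\alpha$. Case S therefore covers all $\alpha<1$, however strong excitation and inhibition are separately.

As $N\to\infty$, the avalanche size $S$ becomes the first time at which a random walk with steps $\mathrm{Exp}(1)-\omega$ is positive (Proposition F.1). In the further limit $\alpha\uparrow1$ this walk has mean zero and finite variance, so $\mathbb P(S>n)\sim Cn^{-1/2}$ [12]. In this order of limits, the exponent $3/2$ survives inhibition of any fixed strength.

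### C. Inhibitory rings

Let each unit inhibit its successor on a ring with weight $-b$, under uniform drive. Equation (3) can be satisfied exactly when $(N-1)b<1$.

For $N=2$ and $b>1$, the first unit to fire silences the other forever. This is the winner-take-all behavior anticipated in [3]. For even $N\ge4$ and $1/(N-1)<b<1$ the network is linearly stable, but distinct periodic trajectories lie over the same orbit of the torus (Proposition F.2). The bound in Eq. (3) is therefore sharp for every even $N$.

## VI. DISCUSSION

We have extended the torus description and the exact distributions of [3] to two classes of networks with inhibition, at weak noise.

*Relation to criticality.* In case P, the assemblies of bursts are governed by $\tilde W$ rather than $W$. With unspecific inhibition, bursts can be close to critical even when the net coupling is zero. Conclusions about criticality thus depend on how spikes are grouped in time.

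*Relation to graph theory.* The ideas behind Eq. (8) have precedents. Spanning trees measure phase-locking regions of the Kuramoto model [13], uniform thresholds are equivalent to random parents [14], and volumes of planar branched polymers do not depend on edge lengths [15].

*Limitations and perspectives.* The formulas are exact only in the weak-noise limit, and leak is not treated. Large networks with sparse, fast inhibition generally fall outside both classes. The ring shows that a theory for them must allow several states over one point of the torus.

## VII. APPENDIX

Section A recalls facts about excitatory networks. Sections B to D treat pulse coupling, Section E synaptic currents, and Section F the examples.

### A. Facts about the companion network

Firing unit $j$ in the companion network changes $z\in\mathbb R^N$ to $z-\tilde Ae_j$. The firing is *legal* if $z_j\ge1$. Call a nonempty set $H$ *forbidden* for $u$ if $u_i<(\tilde W\delta(H))_i$ for all $i\in H$. We use the following results of [3]; see also [5,6,16].

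**(F1)** For each $z$ there is a least vector $\mathcal N(z)\in\mathbb N_0^N$ for which $\mathscr F(z)=z-\tilde A\mathcal N(z)$ is stable. The spike counts of any legal sequence are at most $\mathcal N(z)$, with equality if the sequence ends in a stable state.

**(F2)** The set $\tilde D$ of stable states without forbidden sets is a fundamental domain of $\tilde A\mathbb Z^N$. We have $\mathscr F(z)\in\tilde D$ if $z\ge\mathbf 1$, or if $z\geq u$ for some $u\in\tilde D$.

**(F3)** The set of $(u_i)_{i\notin I}$ with $u_i<1-(\tilde W\delta(I))_i$ and no forbidden subset of $I^c$ has volume $\mathcal V(I)$. The part of the face $u_k=1$ of $\tilde D$ on which $\mathcal N(u)=\delta(I)$ has area $\mathcal L_k(I)\mathcal V(I)$.

Fact (F1) also holds for negative potentials. Large multiples of $\mathbf 1$ stabilize any $z$. If a legal sequence first exceeded a stabilizing vector $n$ at unit $j$, then $z_j-(\tilde An)_j\ge1$, a contradiction.

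It follows that $\mathcal N$ is monotone. Since $\tilde A\mathbf 1>0$, we also have $\mathcal N(z)\le\mathbf 1$ for $z\le\mathbf 1$, and
$$|\mathcal N(z)-\mathcal N(z')|\le C(1+|z-z'|),\qquad \mathscr F(z)\ge\min(z,0). \tag{10}$$
The last bound holds because a potential decreases only at its own legal firing. Finally, $\det\tilde A>0$, $\tilde A^{-1}\ge0$, and
$$\gamma:=1+\beta\cdot\tilde A^{-1}p=\det A/\det\tilde A .$$
Hence $\gamma>0$ and $\det A>0$ in both cases P and S.

### B. The time change and the torus

**Lemma B.1.** *Assume case P and constant drive, starting with zero debt. If the bursts are cut out of the time axis, $u$ becomes a trajectory of the companion network. Each burst fires the assembly $I$ of the corresponding companion avalanche, every unit once, and lasts for the time $\beta\cdot\delta(I)$.*

*Proof.* Put $v=u+pd$. Outside bursts, $v=u$ moves with velocity $p$. Between the avalanches of a burst, $\dot u=p$ and $\dot d=-1$, so $v$ is constant. A generation $G$ changes $v$ by
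$$-A\delta(G)+p\,\beta\cdot\delta(G)=-\tilde A\delta(G).$$
These firings are legal for the companion network because $v\ge u$. At the start of the burst $v\le\mathbf 1$, so each unit fires at most once and the burst ends. At its end $v=u$ is stable, and (F1) identifies the assembly and the final state. The duration equals the total debt incurred. ∎

**Theorem B.2.** *Assume case P or S and constant drive. There is an invariant fundamental domain $D$ of $A\mathbb Z^N$ which every trajectory enters in finite time. The dynamics on $D$ is $u\mapsto u+pt$ modulo $A\mathbb Z^N$, and it preserves the uniform distribution.*

*Proof.* Fix $x\in\mathbb R^N$. By (F2), the condition
$$\tilde u(\theta)=x+p\theta-\tilde A\tilde n(\theta)\in\tilde D,\qquad \tilde n(\theta)\in\mathbb Z^N,$$
defines a companion trajectory for all $\theta\in\mathbb R$. If $x$ is stable, the companion trajectory started at $x$ agrees with it for large $\theta$. We construct from it a two-sided trajectory $u^x(t)\in x+pt+A\mathbb Z^N$ of the network $W$.

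*Case P.* Put $u^x(t)=\tilde u(\theta)$ at the times $t=\theta+\beta\cdot\tilde n(\theta)$. Each jump of $\tilde n$ leaves a gap in $t$, possibly of length zero, which we fill with the burst started from $\tilde u(\theta-)$. By Lemma B.1 this is a trajectory. If $x$ is stable, the lemma also shows that the trajectory started at $x$ eventually agrees with it.

*Case S.* For a count vector $n$ define
$$\tilde h_i(n)=\frac{1-x_i+(\tilde An)_i}{p_i},\qquad h_i(n)=\frac{1-x_i+(An)_i}{p_i}=\tilde h_i(n)+\beta\cdot n, \tag{11}$$
and let $\tilde h(n)$ and $h(n)$ be the minima over $i$. At time $t$ we have $(u_i-1)/p_i=t-h_i(n)$. The next spike therefore belongs to the minimizer of $h_i(n)$, and it occurs at the later of $h(n)$ and the current time. By Eq. (11) the minimizer is the same in both networks, so their units fire in the same order.

Let $(n^m)_{m\in\mathbb Z}$ be the count vectors just before the successive spikes of $\tilde u$, and let $\theta_m$ be the times of these spikes. The companion potentials are bounded, so $n^m=\theta_m\tilde A^{-1}p+O(1)$ and $\tilde h(n^m)=\theta_m+O(1)$. Thus
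$$h(n^m)=\gamma\theta_m+O(1)\to\pm\infty\qquad(m\to\pm\infty).$$
Firing the $m$-th spike at the time $\max_{l\le m}h(n^l)$ defines $u^x$. A trajectory started at a stable $x$ eventually runs through the same count vectors. Since $h(n^m)\to\infty$, its running maxima eventually agree with these too.

*Both cases.* Replace $x$ by $x+Ak=x+\tilde Ak+p\,\beta\cdot k$ with $k\in\mathbb Z^N$. This shifts $\theta$ by $-\beta\cdot k$ and all counts by $k$, and leaves $u^x$ unchanged. Hence
$$D=\{u^x(0):x\in\mathbb R^N\}$$
contains exactly one point of each class modulo $A\mathbb Z^N$. It is a Borel set, being defined by countably many affine inequalities. The construction gives $u^x(t)=u^{x+pt}(0)$, which proves invariance, absorption and the form of the dynamics. The uniform distribution on $D$ corresponds to Haar measure on the torus. ∎

### C. Burst distributions

**Theorem C.1.** *In case P, with constant drive and the uniform distribution on $D$, bursts occur at the rates in Eqs. (4) and (5).*

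*Proof.* By the construction of $D$, a burst starts when the state reaches a face $u_k=1$ from inside $\tilde D$. The linear flow on a torus of volume $\det A$ crosses a subset $B$ of this face at the mean rate $p_k\operatorname{area}(B)/\det A$. Lemma B.1 and (F3) now give Eq. (4).

For Eq. (5), let $u$ be the state at the start of the burst. A unit that has not yet fired has potential $u_i+y_i^g$ when generation $g$ is decided. Between avalanches its potential increases, so those times impose no further conditions. No unit fires twice. The pattern therefore occurs exactly when:

1. each $i\in G_g$ with $g\ge2$ satisfies $\max_{f<g}y_i^f<1-u_i\le y_i^g$, with equality on the right for starters;
2. each $i\notin I$ satisfies $1-u_i>(\tilde W\delta(I))_i$.

For the second condition, note that the input to $i$ equals $(\tilde W\delta(I))_i$ at the end of the burst. It never exceeds this value, because $u\le v$.

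It remains to impose that $u$ has no forbidden set. Suppose $H$ meets $I$, and let $i$ be a first unit of $H$ to fire. Legality gives
$$u_i\ge1-(\tilde W\delta(H^c))_i>(\tilde W\delta(H))_i ,$$
so $H$ is not forbidden. Only subsets of $I^c$ matter, and by (F3) these coordinates contribute $\mathcal V(I)$.

For a later starter $i$, the relation $1-u_i=y_i^g$ gives $|du_i|=p_i\,ds_l$. Given the times, every remaining coordinate ranges over an interval of length $\rho_i$. Multiplying these factors proves Eq. (5). ∎

### D. The weak-noise limit

Let $X(t)$ be the accumulated random input, and let $T$ be a multiple of $u_0\le1$. Put
$$\eta=\max_{t\le T,\ i}\frac{|X_i(t)-p_it|}{p_i},\qquad V(u)=\max_i\,(-u_i/p_i)^+ ,$$
where $t$ runs over multiples of $u_0$. Constants in the next lemma depend only on $W$, $p$ and $\beta$.

**Lemma D.1.** *Assume case P or S, and start from a stable state $x$. The number of spikes up to time $T$ is at most $C(1+T+\eta+V(x))$. Moreover, for some $c>0$,*
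$$V(u(T))\le(V(x)-cT)^++C(1+\eta). \tag{12}$$

*Proof.* Consider any visited state, possibly inside an avalanche, with time $t$ and counts $n$. Put $\theta=t-\beta\cdot n$. Then
$$u=x+(X(t)-pt)+p\theta-\tilde An,\qquad \Big|\frac{u_i-1}{p_i}-\big(\theta-\tilde h_i(n)\big)\Big|\le\eta .$$
Let $\Theta\ge0$ be the maximum of $\min(\theta,\tilde h(n))$ over the states visited so far. Every stable state has $\theta\le\Theta+\eta$.

A firing unit satisfies $\tilde h_i(n)\le\theta+\eta$. In case S it also satisfies $\tilde h_i(n)\le\tilde h(n)+2\eta$. In case P, $\theta$ exceeds its value at the last stable state by at most $u_0$. In both cases $\tilde h_i(n)\le\Theta+2\eta+1$. All spikes are thus legal for the companion network started at $x+p(\Theta+2\eta+1)$.

Let $n^*$ and $\theta^*$ belong to a state attaining $\Theta$. Then $\theta^*\ge\Theta$, and $n^*$ stabilizes $x+p(\Theta-1)$. By (F1),
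$$\mathcal N(x+p(\Theta-1))\le n^*\le n\le\mathcal N(x+p(\Theta+2\eta+1)).$$
Equation (10) gives
$$n=\mathcal N(x+p\Theta)+O(1+\eta),\qquad \theta\ge\theta^*-\beta\cdot(n-n^*)\ge\Theta-O(1+\eta). \tag{13}$$

Equation (10) also gives $\mathcal N(x+p\Theta)=\Theta\tilde A^{-1}p+O(1+V(x))$. Hence
$$t=\theta+\beta\cdot n\ge\gamma\Theta-O(1+\eta+V(x)).$$
This bounds $\Theta$ and the number of spikes. In particular, all avalanches end.

At time $T$ the state is stable. Since $\mathcal N(x)=0$, we get $T=\theta+\beta\cdot n\le C(1+\Theta+\eta)$, that is, $\Theta\ge cT-O(1+\eta)$. By Eqs. (13) and (10),
$$u(T)\ge\mathscr F(x+p\Theta)-O(1+\eta)\ge\min(x+p\Theta,0)-O(1+\eta).$$
This proves Eq. (12). ∎

**Theorem D.2.** *Assume case P or S. For small $u_0$, the randomly driven network has a stationary distribution. Any choice of these converges weakly to the uniform distribution on $D$ as $u_0\to0$. The stationary probability of a nonempty avalanche $a$ in one step, divided by $u_0$, converges to its rate $\mathcal R(a)$ under constant drive.*

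*Proof.* *Tightness.* Take $T\in[T_0,T_0+1]$ with $cT_0=4C$. The variable $\eta$ is bounded, and $\mathbb E\eta\to0$ as $u_0\to0$ by Doob's inequality. Iterate Eq. (12) over consecutive windows of length $T$. In a stationary state, $V$ is then stochastically dominated by $cT$ plus the maximum of a random walk with steps $C(1+\eta)-cT$. These steps are bounded and have mean at most $-2C$ for small $u_0$. By Hoeffding's inequality, $V$ has exponential tails uniformly in $u_0$.

*Existence.* Start from the uniform distribution on $D$. The class modulo $A\mathbb Z^N$ remains Haar distributed, so all later densities are at most $1/\det A$. They are tight by the same bound. Their Cesàro averages have a weak limit point in $L^1$, and it is stationary.

*The marginal on the torus.* For $k\in\mathbb Z^N\setminus\{0\}$, one step multiplies the mean of $\exp(2\pi\mathrm i\,k\cdot A^{-1}u)$ by
$$\sum_jp_j\exp(2\pi\mathrm i\,u_0\,k\cdot A^{-1}e_j).$$
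For small $u_0$ this factor differs from 1, so the stationary mean vanishes. Any weak limit $\nu$ therefore projects to Haar measure. In particular, $\nu$ is absolutely continuous.

*Identification.* For almost every $x$, the numbers $h_i(n)$ in Eq. (11) are not integers, and those of different units are distinct. Starting from such an $x$, every decision of the constant-drive dynamics up to an integer time $T$ is a strict inequality, apart from those where a starter is exactly at threshold. Under random drive, the starter crosses threshold at nearly the same time. If it returns exactly to threshold within its own avalanche under constant drive, then under random drive it returns to the value at which it fired before, so the decision is the same.

Consequently, as the initial state tends to $x$ and $u_0,\eta\to0$, the avalanches up to time $T$ eventually coincide and the final states converge. It follows that $\nu$ is invariant under the constant-drive dynamics at integer times. Theorem B.2 gives $\nu(D)=1$, and since $\nu$ projects to Haar measure, it is uniform on $D$.

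The number of occurrences of $a$ in unit time converges in distribution by the same argument. It is uniformly integrable by Lemma D.1, so its mean converges too. ∎

### E. Synaptic currents

Under Eq. (6),
$$\lambda:=\max_i\frac{c_i^++c_i^-}{q_i+c_i^+-c_i^-}<1 .$$

**Theorem E.1.** *Assume Eq. (6) and $0<\varepsilon\le\mu/2$. For any initial data of Eq. (2), there is a process $\vartheta(t)\in\mathbb R^N$ with $|\dot\vartheta_i|\le\varepsilon/\mu$ such that:*

*(i) for all large $l$,*
$$|t_i^l-l-\vartheta_i(t_i^l)|\le\frac{L\varepsilon}{(1-\lambda)\mu};$$

*(ii) as $m\to\infty$ through the integers, $\vartheta(m)$ modulo $\mathbb Z^N$ converges in distribution to the density in Eq. (7).*

*Proof.* *Phases as coordinates.* Let $K_{ij}=\kappa_{ij}*\lfloor\cdot\rfloor$, so that $K_{ij}'=\bar\kappa_{ij}$ and $K_{ij}(s+1)=K_{ij}(s)+1$. Define
$$\Phi_i(\vartheta)=q_i\vartheta_i+\sum_jw_{ij}K_{ij}(\vartheta_i-\vartheta_j).$$
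The derivative of $\Phi$ is $J$, and $J_{ii}-\sum_{j\ne i}|J_{ij}|\ge\mu$. Averages of $J$ along segments satisfy the same bound. Therefore $\det J>0$ and
$$|\Phi(\vartheta)-\Phi(\vartheta')|_\infty\ge\mu|\vartheta-\vartheta'|_\infty ,$$
so $\Phi$ is a diffeomorphism of $\mathbb R^N$. For $k\in\mathbb Z^N$ we have $\Phi(\vartheta+k)=\Phi(\vartheta)+Ak$. The matrix $A$ is the average of $J$ over $[0,1)^N$, so $\det A>0$. Thus $\Phi$ induces a diffeomorphism from $\mathbb R^N/\mathbb Z^N$ to $\mathbb R^N/A\mathbb Z^N$, and it pulls Haar measure back to Eq. (7).

*Proof of (ii).* Let $n_i(t)$ count spikes, with $n_i(0)=0$, and put $y_i=u_i+n_i$. Integrating Eq. (2) gives
$$y_i(t)=x_i(t)+q_it+\sum_jw_{ij}(\kappa_{ij}*n_j)(t),\qquad n_i(t)=\Big\lfloor\max_{0\le s\le t}y_i(s)\Big\rfloor ,$$
where $\dot x=\varepsilon\zeta$ and $x(0)$ is fixed by the initial data. The counts are finite on bounded intervals by Gronwall's inequality.

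Set $\vartheta(t)=\Phi^{-1}(-x(t))$, and extend it as a constant to $t<0$. The sequence $x(m)$ is a random walk on $\mathbb R^N/A\mathbb Z^N$. Its step distribution has a density, so all its nontrivial Fourier coefficients have modulus below one. It converges to Haar measure, which proves (ii).

*Proof of (i).* Let $e(t)\geq0$ be the least number with
$$-1-e(t)\le n_j(t)-t+\vartheta_j(t)\le e(t)\quad\text{for all }j,$$
and put $\Delta(t)=\sup_{[t-L,t]}e+L\varepsilon/\mu$. Fix $t\ge0$ and write $\vartheta=\vartheta(t)$ and $\Delta=\Delta(t)$. For almost all $s\in[t-L,t]$,
$$\lfloor s-\vartheta_j-\Delta\rfloor\le n_j(s)\le\lfloor s-\vartheta_j+\Delta\rfloor .$$
Hence $(\kappa_{ij}*n_j)(t)$ lies between $K_{ij}(t-\vartheta_j-\Delta)$ and $K_{ij}(t-\vartheta_j+\Delta)$.

We compare $y_i$ with the input generated by the exactly periodic pattern,
$$Y_i(s)=x_i(t)+q_is+\sum_jw_{ij}K_{ij}(s-\vartheta_j).$$
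This function is strictly increasing, vanishes at $\vartheta_i$, and satisfies $Y_i(s+1)=Y_i(s)+1$. So $\lfloor Y_i(s)\rfloor=\lfloor s-\vartheta_i\rfloor$. Treating positive and negative weights separately gives
$$y_i(t)-Y_i(t+\lambda\Delta)\le\Delta\big[-\lambda q_i+(1-\lambda)c_i^++(1+\lambda)c_i^-\big]\le0 .$$
In the same way, $y_i(t)\ge Y_i(t-\lambda\Delta)$.

The function $t-\vartheta_i(t)$ increases at rate at least $1/2$. Taking the running maximum of $y_i$ therefore yields
$$e(t)\le\sup_{0\le s\le t}\big[\lambda\Delta(s)-(t-s)/2\big].$$
Since $\lambda<1$, this shows first that $e$ is bounded, and then that $\limsup e\le\lambda(\limsup e+L\varepsilon/\mu)$. Eventually $e(t)\le L\varepsilon/((1-\lambda)\mu)$. Applying this at a spike and just before it proves (i). ∎

**Corollary E.2.** *Under Eq. (6), the distribution in Eq. (7) equals the mixture in Eq. (8), and the limit in Eq. (9) holds.*

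*Proof.* The matrix-tree theorem [17] states the following polynomial identity. A matrix with off-diagonal entries $-a_{ij}$ and row sums $q_i$ has as its determinant the sum, over rooted forests, of the products of $q_i$ over roots and $a_{ij}$ over edges. Applied to $J$, it gives Eq. (8).

Deleting the inhibitory edges of $F$ splits it into excitatory trees. Under $\nu_F$, the units of one such tree fire within $N\tau$ after its top vertex. The phase difference between units of different excitatory trees contains an independent root phase or inhibitory lag, so its density is bounded uniformly in $\tau$. The event in Section IV B therefore has limiting $\nu_F$-probability one if $I$ is an excitatory tree with top $k$, and zero otherwise.

We sum $\mathrm w(F)$ over these forests. The trees on $I$ contribute the first determinant in Eq. (9). Now contract $I$ to one vertex. This vertex is a root with weight $q_k$, or has a parent $j\notin I$ with weight $-w^-_{kj}$. A unit $i\notin I$ can attach to it only by inhibitory edges, with total weight $-(W^-\delta(I))_i$. Apply the matrix-tree theorem to the contracted network, and replace the first column by the sum of all columns. The result is the second determinant in Eq. (9). ∎

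For $W\ge0$ and any kernels, the same sum is the probability that $I$ is a tree of $F$ with root $k$. It is proportional to the assembly probability of [3], as stated in Section IV B.

### F. Simple networks

**Proposition F.1.** *Let $w_{ij}=\omega_j/N$, with uniform $p$ and the sequential rule. Suppose that the $\omega_j$ are uniformly bounded and that their empirical distribution converges to that of a variable $\omega$ with $\mathbb E\omega<1$. As $N\to\infty$, the avalanche size distribution of the weak-noise limit converges to the law of the first strict ascending ladder epoch of a random walk with independent steps $\mathrm{Exp}(1)-\omega$.*

*Proof.* Here $\tilde W=0$. Under Haar measure, the differences $x_i-x_1$, $i\geq2$, are independent and uniform modulo 1. The companion units thus fire in a uniformly random cyclic order. Their spacings are those of $N$ uniform points on a circle of length $N$.

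By Eq. (11), each increment of $h(n^m)$ is a spacing minus the value $\omega_j$ of the unit that has just fired. Avalanches start at the strict records of $h(n^m)$. All trajectories in $D$ have the same period, so rates are proportional to expected counts per period.

Seen from a uniformly chosen spike, the $N$ increments of a period are exchangeable with sum $N(1-\alpha)$. Any fixed number of them converge to the stated independent steps. Their running averages form a reverse martingale, and the average of $K$ of them has variance $O(1/K)$. By Doob's inequality, all backward sums of length at least $K$ are positive with probability $1-O(1/K)$.

The event that the chosen spike is a record is therefore asymptotically independent of the following steps, and its limiting probability is positive. Conditioning on it proves the claim. ∎

**Proposition F.2.** *Consider the inhibitory ring with even $N\ge4$, $1/(N-1)<b<1$ and uniform constant drive. An open set of points of the torus is covered by at least two distinct periodic trajectories.*

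*Proof.* Scale time so that each unit is driven at rate $1+b$, and put $\sigma=b/(1+b)\in(1/N,1/2)$. Let $\ell_i$ be the fractional part of $\vartheta_i-\vartheta_{i-1}$. Spikes at the times $\vartheta_i+\mathbb Z$ form a trajectory whenever all $\ell_i\in(\sigma,1)$, because each unit has then recovered from its last inhibition before it fires. The class of this trajectory at time zero is given by
$$x_i=-(1+b)\vartheta_i+b\lfloor\vartheta_i-\vartheta_{i-1}\rfloor .$$

Choose $\ell_i\in(1-\sigma,1)$ for even $i$ and $\ell_i\in(\sigma,2\sigma)$ for odd $i$. The sum of the lags must be an integer. This can be arranged because the sum ranges over $(N/2,\,N/2+N\sigma)$ and $N\sigma>1$. The admissible $\vartheta$, and hence the corresponding $x$, form an open set.

Now put $\vartheta_i'=\vartheta_i+(-1)^i\sigma$. This exchanges the two lag intervals and changes $\lfloor\vartheta_i-\vartheta_{i-1}\rfloor$ by $(-1)^i$. So $\vartheta'$ defines a different periodic trajectory with the same $x$. ∎

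## References

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] W. L. Shew, H. Yang, T. Petermann, R. Roy, and D. Plenz, J. Neurosci. **29**, 15595 (2009).

[3] M. Schünemann, U. Ernst, and M. Kesseböhmer, *A rigorous stochastic theory for spike pattern formation in recurrent neural networks with arbitrary connection topologies*, arXiv:2202.02520.

[4] C. W. Eurich, J. M. Herrmann, and U. A. Ernst, Phys. Rev. E **66**, 066137 (2002).

[5] D. Dhar, Phys. Rev. Lett. **64**, 1613 (1990).

[6] A. Gabrielov, Physica A **195**, 253 (1993).

[7] M. Cottrell, Stochastic Process. Appl. **40**, 103 (1992); C. Fricker, P. Robert, E. Saada, and D. Tibi, Ann. Appl. Probab. **4**, 1112 (1994).

[8] R. Adler, T. Nowicki, G. Świrszcz, C. Tresser, and S. Winograd, *Error diffusion on acute simplices: invariant tiles*, Israel J. Math. **221** (2017); D. Volk, *Attractors of piecewise translation maps*, preprint (2017).

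[9] J. J. Hopfield and A. V. M. Herz, Proc. Natl. Acad. Sci. USA **92**, 6655 (1995); W. Gerstner, Phys. Rev. Lett. **76**, 1755 (1996).

[10] P. C. Bressloff and S. Coombes, Neural Comput. **12**, 91 (2000).

[11] M. Boerlin, C. K. Machens, and S. Denève, PLoS Comput. Biol. **9**, e1003258 (2013).

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Secs. XII.7 and XVIII.5.

[13] J. C. Bronski and T. Ferguson, SIAM J. Appl. Dyn. Syst. **17**, 128 (2018).

[14] D. Kempe, J. Kleinberg, and É. Tardos, in *Proc. 9th ACM SIGKDD* (2003), p. 137.

[15] R. Kenyon and P. Winkler, Amer. Math. Monthly **116**, 612 (2009).

[16] A. Fey, L. Levine, and Y. Peres, J. Stat. Phys. **138**, 143 (2010).

[17] S. Chaiken and D. J. Kleitman, J. Combin. Theory Ser. A **24**, 377 (1978).
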